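# Stabilizing the Exchange of Bid Prices and Virtual Capacities on a Network

Claude

*Autonomous unpublished manuscript*

An airline with separate overbooking and capacity control models can try to coordinate them by passing bid prices one way and virtual capacities the other. Karaesmen and van Ryzin (2004) showed that this exchange can oscillate when the bid prices come from a deterministic linear program. We ask whether it still does so when the model recognizes that demand is random. Consider the randomized linear program with Poisson demand and binomial show-ups, on fully loaded networks whose expected denied-boarding penalties exceed the fares. Let there be \(m\) legs, a show-up probability \(p\), and a local traffic share of at least \(\theta\) on each leg. At large volumes, and from starts near capacity divided by \(p\), the exchange settles within a bounded number of seats of the optimal virtual capacities if \(m(1-p)<\theta p\). This threshold is sharp for every even \(m\): above it, a symmetric hub can oscillate forever. Averaging the virtual capacities, with a weight of order \(1/\sqrt m\) that is valid for all admissible fares, restores convergence. In a model with normal noise the convergence results hold at every volume and from every start.

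## 1. Introduction

An overbooking model turns the value of a seat into a virtual capacity. A capacity control model turns virtual capacities into seat values, or bid prices. The simplest way to reconcile the two is to run them in turn. We call this procedure the *exchange*. Karaesmen and van Ryzin (2004) observe that it resembles what airlines do, and they give a one-leg example in which it never converges. They go on to formulate a two-stage problem, network revenue less overbooking cost, and to solve it by an augmented Lagrangian method.

Their example uses the deterministic linear program (DLP), whose bid price jumps from a full fare to zero. One might suspect that the oscillation is an artifact of this jump, and that any model with random demand would remove it. The suspicion is right for their example, but it is wrong for networks.

The reason can be seen at a hub. Suppose the inbound legs have a little too much virtual capacity. All inbound bid prices then fall and all outbound bid prices rise, and every leg reacts by an amount proportional to the standard deviation of its no-shows. The \(m\) reactions add up. The demand noise that softens the price signal grows only like \(\sqrt m\). A large enough hub therefore overcorrects.

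We show that this mechanism is the worst one possible. The exchange is governed by a number \(\gamma\) that compares no-show variability with demand variability. For a common show-up probability \(p\) and local traffic share \(\theta\), its largest value is \(\sqrt{m(1-p)/(\theta p)}\). Optimality refers throughout to the two-stage objective. We have three main results.

First, in a model with normal noise, the exchange is a global contraction if \(\gamma<1\). For any \(\gamma\), moving the virtual capacities a fraction \(1/(1+\gamma)\) of the way to their proposed values reduces a computable bound on the loss by the factor \(\gamma/(1+\gamma)\) in each round.

Second, the same conditions give convergence for the randomized linear program (RLP) with Poisson demand and binomial show-ups. This result is for large volumes, fully loaded networks with local traffic on each leg, expected penalties above the fares, and starts near the deterministic overbooking rule.

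Third, symmetric hubs show that the threshold \(\gamma=1\) is sharp, and that the averaging weight is within a factor of two of the largest one that could be guaranteed.

Section 2 discusses earlier work and Section 3 describes the models. Section 4 treats normal noise. Section 5 treats Poisson demand and then considers other capacity control and overbooking models. Section 6 states the resulting algorithm, Section 7 gives examples, and Section 8 concludes. The lemmas are proved in the Appendix.

## 2. Literature review

The economic overbooking model goes back to Beckmann (1958). Williamson (1992) studies the DLP and the probabilistic nonlinear program (PNLP), and Talluri and van Ryzin (1999) study the RLP. The closest work to ours is Karaesmen and van Ryzin (2004), from which we take the exchange, the objective and the scaling. Their algorithm adds quadratic terms to both models, and no rate of convergence is given.

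Later research has mostly built joint models. Examples are Erdelyi and Topaloglu (2010), Kunnumkal and Topaloglu (2011), Kunnumkal et al. (2012) and Dai et al. (2019). Freund and Zhao (2022) obtain bounded loss on a single leg. These papers construct booking policies, whereas we study two existing models that feed each other. In this respect our question is closer to the cobweb model of Ezekiel (1938) and to the feedback between forecasting and optimization in Cooper et al. (2006). We know of no earlier stability threshold for the exchange.

With averaging, the exchange is a generalized conditional gradient method, which Bach (2015) identifies with mirror descent on the dual. Linear rates are known under strong convexity (Ghadimi (2019)) and under a more general growth condition (Peña (2023)). Overbooking costs are not strongly convex, and their curvature at the relevant points can be arbitrarily small, depending on fares and demand. We instead compare the curvatures of revenue and cost *at equal prices*. This is an instance of the relative smoothness of Bauschke et al. (2017) and Lu et al. (2018).

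The comparison rests on a known inequality for Gaussian averages (Bakry and Ledoux (1996); see also Salman et al. (2019)), whose short proof we include. That Gaussian smoothing produces curvature of order \(\sqrt m\) is also familiar (Duchi et al. (2012)). Our contribution is to show that the overbooking response cancels the dependence on fares, and that the constant which remains is attained in the limit by airline networks.

## 3. The Two Models and the Exchange between Them

### 3.1 Linear Programming Models for Capacity Control

There are \(m\) legs and \(n\) products. Product \(j\) has fare \(r_j>0\) and demand \(D_j\) with mean \(\mu_j>0\). The legs it uses are marked by the column \(A_j\) of the zero-one matrix \(A\). A product is *local* if it uses one leg. For virtual capacities \(u\), let
\[
V(u,d)=\max\{r\cdot x:\ Ax\le u,\ 0\le x\le d\}.
\]
The DLP revenue is \(V(u,\mu)\). The RLP revenue is \(R(u)=E[V(u,D)]\), where we take the expectation exactly. Bid prices are supergradients of the revenue function.

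### 3.2 The Overbooking Model

Leg \(i\) has \(c_i\ge1\) seats, show-up probability \(p_i\in(0,1)\) and denied-boarding penalty \(q_i>0\). Its overbooking cost is \(C_i(u_i)=q_iE[(\mathrm{Bin}(u_i,p_i)-c_i)^+]\), and \(C(u)=\sum_iC_i(u_i)\).

List the reservations in order, and let \(K_i\) be the position of the \(c_i\)-th one that shows up. Reservation \(u_i+1\) adds a penalty exactly when it shows up and \(K_i\le u_i\). Hence
\[
C_i(u_i)=Q_iE[(u_i-K_i)^+],\qquad Q_i=q_ip_i. \tag{1}
\]
We use (1) for fractional \(u_i\) as well. The variable \(K_i\) is a sum of \(c_i\) independent geometric variables. Its mean and variance are
\[
a_i=c_i/p_i,\qquad s_i^2=a_i(1-p_i)/p_i .
\]

### 3.3 The Exchange

The two-stage problem is to maximize \(F(u)=R(u)-C(u)\) over \(u\ge c\). The exchange with weight \(\alpha\in(0,1]\) starts from \(u^0\ge c\) and repeats
\[
\lambda^t\in\partial R(u^t),\qquad
v^t\in\arg\max_{v\ge c}\{\lambda^t\cdot v-C(v)\},\qquad
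u^{t+1}=(1-\alpha)u^t+\alpha v^t. \tag{2}
\]
The *plain exchange* has \(\alpha=1\). Since \(R\) is concave, any fixed point of (2) maximizes \(F\).

## 4. Analysis of a General Model with Normal Noise

### 4.1 The Normal Model

In this section \(K_i\) in (1) is normal, with any mean \(a_i\) and any variance \(s_i^2>0\). We allow \(c_i=-\infty\), which removes the lower bound on \(u_i\). The revenue function satisfies the following condition.

**Assumption 1** *\(R(u)=E[\psi(u-\xi)]\), where \(\xi\) is a centered normal vector with positive definite covariance \(\Sigma\), and \(\psi:\mathbb R^m\to\mathbb R\) is concave. For each \(i\), \(0\le\partial_i\psi\le Q_i\) almost everywhere, and \(\partial_i\psi\) is neither almost everywhere \(0\) nor almost everywhere \(Q_i\).*

For example, suppose each leg has a local product whose fare \(f_i\le Q_i\) is the highest on that leg. Let the demand vector \(Y\) for these products be normal with covariance \(\Sigma\) and independent of the other demands, which may be any nonnegative variables with finite means. Write the sales of these products as \(Y-v\), and let \(r,A,D\) refer to the other products. The linear program becomes
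\[
f\cdot Y+\max\{r\cdot x-f\cdot v:\ Ax-v\le u-Y,\ 0\le x\le D,\ v\ge0\}.
\]
We have dropped the constraint \(v\le Y\), which the ordering of the fares makes redundant whenever \(u,Y\ge0\). The expectation of this expression satisfies Assumption 1, for any network and any load factors. Section 5 gives a second example, which needs no ordering of the fares.

Let \(\phi\) and \(\Phi\) be the standard normal density and distribution function, and put \(I(x)=\phi(\Phi^{-1}(x))\). Under Assumption 1, \(R\) is smooth and \(\lambda(u)=\nabla R(u)\) satisfies \(0<\lambda_i(u)<Q_i\). The overbooking model responds to these prices with \(T(u)\), where
\[
T_i(u)=\max\{c_i,T_i^0(u)\},\qquad T_i^0(u)=a_i+s_i\Phi^{-1}\big(\lambda_i(u)/Q_i\big). \tag{3}
\]

The function \(F\) is strictly concave. Its superlevel sets are bounded, because
\[
F(u)\le R(0)+\sum_i\big[\lambda_i(0)u_i-Q_i(u_i-a_i)^+\big].
\]
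It therefore has a unique maximizer \(u^*\) over \(u\ge c\), and the first-order conditions say that \(T(u^*)=u^*\).

Define \(\|v\|_s=\max_i|v_i|/s_i\) and
\[
\gamma=\max\big\{(v^T\Sigma^{-1}v)^{1/2}:\ \|v\|_s\le1\big\}. \tag{4}
\]
If \(\Sigma=\mathrm{diag}(\sigma_i^2)\), then \(\gamma^2=\sum_is_i^2/\sigma_i^2\). Note that \(\gamma\) involves neither \(\psi\) nor \(Q\).

### 4.2 Convergence

Let \(H(u)=-\nabla^2R(u)\), and let \(W(u)\) be the diagonal matrix with entries \(Q_iI(\lambda_i(u)/Q_i)/s_i\). This is the Hessian of \(C\) at the point where marginal cost equals \(\lambda(u)\).

**Lemma 1** *For all \(u\) and \(v\), \(\|T(u)-T(v)\|_s\le\gamma\|u-v\|_s\) and \(0\preceq H(u)\preceq\gamma W(u)\).*

Integrating the second bound along a straight line of prices gives the next result.

**Lemma 2** *For all \(u\) and \(v\), with \(\delta=\lambda(v)-\lambda(u)\),*
\[
\delta\cdot\big(T(v)-T(u)\big)\le\gamma\,\delta\cdot(u-v).
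\]

We measure progress by the gain that the overbooking model expects from its own proposal,
\[
\Gamma(u)=\lambda(u)\cdot\big(T(u)-u\big)-C(T(u))+C(u). \tag{5}
\]

**Theorem 1** *In the normal model, the following hold for every \(u^0\ge c\) and every \(t\).*

*(i) If \(\gamma<1\), then \(\|u^t-u^*\|_s\le(1-\alpha+\alpha\gamma)^t\|u^0-u^*\|_s\). In particular, the plain exchange converges.*

*(ii) For any \(\gamma\), if \(\alpha\le1/(1+\gamma)\), then*
\[
F(u^*)-F(u^t)\le\Gamma(u^t)\le(1-\alpha)^t\,\Gamma(u^0).
\]

**Proof** Part (i) follows from Lemma 1 and \(T(u^*)=u^*\).

For (ii), concavity of \(R\) and optimality of \(T(u)\) give
\[
F(u^*)-F(u)\le\lambda(u)\cdot(u^*-u)-C(u^*)+C(u)\le\Gamma(u).
\]
Let \(u\) and \(u^+\) be consecutive iterates. Denote their prices by \(\lambda,\lambda^+\) and their responses by \(T,T^+\), and put \(\delta=\lambda^+-\lambda\). Optimality of \(T\) at the prices \(\lambda\), and convexity of \(C\), give
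\[
-C(T^+)\le\lambda\cdot(T-T^+)-C(T),\qquad C(u^+)\le(1-\alpha)C(u)+\alpha C(T).
\]
We also have \(T-u^+=(1-\alpha)(T-u)=\frac{1-\alpha}{\alpha}(u^+-u)\). Substituting in (5) and then using Lemma 2,
\[
\begin{aligned}
\Gamma(u^+)&\le\delta\cdot(T^+-u^+)+\lambda\cdot(T-u^+)+(1-\alpha)\big(C(u)-C(T)\big)\\
&=(1-\alpha)\Gamma(u)+\delta\cdot(T^+-T)+\delta\cdot(T-u^+)\\
&\le(1-\alpha)\Gamma(u)+\Big(\gamma-\frac{1-\alpha}{\alpha}\Big)\,\delta\cdot(u-u^+).
\end{aligned}
\]
Concavity of \(R\) gives \(\delta\cdot(u-u^+)\ge0\), and its coefficient is nonpositive when \(\alpha\le1/(1+\gamma)\). ∎

The constant (4) is exact for every pattern of variances and correlations.

**Proposition 1** *For every \(s\) and \(\Sigma\) there is an instance of the normal model in which the exchange converges from all starts if and only if \(\alpha<2/(1+\gamma)\). If \(m\ge2\), no weight gives this instance a convergence factor below \(\gamma/(2+\gamma)\).*

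**Proof** Let \(v\) be a vertex of the box that attains (4), and put \(w=\Sigma^{-1}v\). Then \(w\cdot v=w^T\Sigma w=\gamma^2\). Reversing the sign of \(v_i\) cannot increase \(v^T\Sigma^{-1}v\), so \(v_iw_i\ge v_i^2(\Sigma^{-1})_{ii}>0\). Take \(c_i=-\infty\), \(Q_i=|w_i|\) and
\[
\psi(y)=\min\Big\{\sum_{w_i>0}Q_iy_i,\ \sum_{w_i<0}Q_iy_i\Big\}.
\]
Then \(\lambda_i(u)/Q_i=\Phi(-\mathrm{sign}(w_i)\,w\cdot u/\gamma)\), and so \(T(u)=a-(w\cdot u)v\). The exchange is affine, with eigenvalue \(1-\alpha(1+\gamma)\) once and \(1-\alpha\) repeated \(m-1\) times. Both claims follow. ∎

## 5. Analysis of the RLP with Poisson Demand and Binomial Show-Ups

### 5.1 Asymptotic Analysis

We return to the models of Section 3. In the \(k\)-th problem the capacities are \(kc\), and the demands \(D_j^k\) are independent Poisson variables with means \(k\mu_j\). Denote its revenue, cost and objective by \(R^k\), \(C^k\) and \(F^k\), and let \(u^{*k}\) be any maximizer. Ties in (2) may be broken arbitrarily, and each iterate may be rounded to whole seats.

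**Assumption 2**

*(a) \(r_j<Q_i\) whenever product \(j\) uses leg \(i\).*

*(b) The network is fully loaded: the DLP \(V(a,\mu)\) has an optimal dual solution in which every bid price is positive.*

*(c) This DLP has an optimal solution \(x^*\) whose local sales on leg \(i\) are \(\theta_ia_i\), with \(\theta_i>0\) for all \(i\).*

Neither the primal nor the dual solution has to be unique. Let \(\Lambda\) be the polytope of optimal bid-price vectors of this DLP, let \(P=\{j:x_j^*>0\}\), and set
\[
\psi(y)=\min_{\lambda\in\Lambda}\lambda\cdot y,\qquad \Sigma=\sum_{j\in P}\mu_jA_jA_j^T. \tag{6}
\]
Keeping only the local products shows that \(\Sigma\succeq\mathrm{diag}(\theta_ia_i)\). The constant (4) therefore satisfies
\[
\gamma\le\bar\gamma:=\Big(\sum_{i=1}^m\frac{1-p_i}{\theta_ip_i}\Big)^{1/2}. \tag{7}
\]

An optimal bid price never exceeds the highest fare on its leg, so parts (a) and (b) imply that (6) satisfies Assumption 1. We call the normal model with the data (6), the given \(s\) and \(Q\), zero means and no lower bounds the *limit model*. Its functions are denoted by \(R^\infty,C^\infty,F^\infty\) and \(T\), and its optimum by \(z^*\). Put \(S(z)=(1-\alpha)z+\alpha T(z)\).

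**Lemma 3** *Let \(u=ka+\sqrt k\,z\). The following hold uniformly for \(z\) in any compact set.*

*(i) Every supergradient of \(R^k\) at \(u\) equals \(\nabla R^\infty(z)+O(k^{-1/2})\).*

*(ii) Every subgradient of \(C^k\) at \(u\) equals \(\nabla C^\infty(z)+O(k^{-1/2})\).*

*(iii) One round of the exchange leads from \(u\) to \(ka+\sqrt k\,z^+\), where \(z^+=S(z)+O(k^{-1/2})\).*

**Lemma 4** *We have \(u^{*k}=ka+\sqrt k\,z^*+O(1)\). Uniformly for \(z\) in any compact set,*
\[
F^k(u^{*k})-F^k(ka+\sqrt k\,z)=\sqrt k\,\big[F^\infty(z^*)-F^\infty(z)\big]+O(1).
\]
*If \(u=u^{*k}+O(1)\), then \(F^k(u^{*k})-F^k(u)=O(k^{-1/2})\).*

We consider starts within \(O(\sqrt k)\) seats of \(ka\). These include the deterministic rule \(u_i=kc_i/p_i\). They also include the output of the overbooking model for any fixed seat values in \((0,Q_i)\), such as prorated fares.

**Theorem 2** *Let Assumption 2 hold, and suppose that \(\gamma<1\) or \(\alpha\le1/(1+\gamma)\). Fix \(M>0\) and \(\kappa\) with \(\max\{1-\alpha,\ \alpha(1+\gamma)-1\}<\kappa<1\). There is a constant \(L\) such that, for all large \(k\), every run with \(|u^0-ka|\le M\sqrt k\) satisfies*
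\[
|u^t-u^{*k}|\le L\big(1+\kappa^t\sqrt k\big)\qquad\text{for all }t. \tag{8}
\]
*Thus, after \(O(\log k)\) rounds, the iterates stay within a bounded number of seats of \(u^{*k}\), and their loss is \(O(k^{-1/2})\).*

**Proof** Let \(H\) and \(W\) be the matrices of the limit model at \(z^*\), and let \(|v|_W=(v^TWv)^{1/2}\). The Jacobian of \(T\) at \(z^*\) is \(-W^{-1}H\). This matrix is self-adjoint for the inner product defined by \(W\), and its eigenvalues lie in \([-\gamma,0]\) by Lemma 1. The Jacobian of \(S\) at \(z^*\) therefore has norm less than \(\kappa\). Hence \(S\) is a \(\kappa\)-contraction on some ball \(B=\{z:|z-z^*|_W\le\rho\}\).

By Theorem 1, the iterates of \(S\) converge to \(z^*\) uniformly over starts with \(|z|\le M\). In case (ii) of that theorem, this uses the continuity of \(\Gamma\) and the fact that the compact superlevel sets of \(F^\infty\) shrink to \(z^*\). Choose \(N\) such that \(N\) iterations bring all these starts within \(\rho/2\) of \(z^*\).

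Write \(u^t=ka+\sqrt k\,z^t\). The map \(S\) is Lipschitz, so Lemma 3(iii) and induction give \(z^t=S^t(z^0)+O(k^{-1/2})\) for \(t\le N\). Thus \(z^N\in B\) for large \(k\). Whenever \(z^t\in B\),
\[
|z^{t+1}-z^*|_W\le\kappa|z^t-z^*|_W+L'/\sqrt k,
\]
with \(L'\) independent of \(t\) and \(k\). For large \(k\) the run never leaves \(B\), and
\[
|z^t-z^*|_W\le\kappa^{t-N}\rho+\frac{L'}{(1-\kappa)\sqrt k}\qquad(t\ge N).
\]
Lemma 4 completes the proof. ∎

On a single leg all traffic is local. Under Assumption 2, the plain exchange then settles for any number of fare classes as soon as \(p>1/2\).

### 5.2 Oscillation on a Symmetric Hub

Let \(m\) be even. Consider a hub with \(m/2\) inbound and \(m/2\) outbound legs, all with the same \(c\), \(p\) and \(q\). Here we also write \(a\), \(s\) and \(Q\) for the common scalar values. Each leg has a local product with fare \(f\) and mean demand \(\theta a\), where \(0<\theta<1\). Each inbound-outbound pair has a connecting product with fare \(r\) and mean demand greater than \(2(1-\theta)a/m\). We assume \(f<r<2f\) and \(r<Q\).

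Let \(w_i=1\) on inbound legs and \(w_i=-1\) on outbound legs, and define
\[
\beta=\sqrt{\frac{m(1-p)}{\theta p}}\cdot\frac{(2f-r)\,\phi(0)}{Q\,I\big(r/(2Q)\big)}. \tag{9}
\]

**Theorem 3** *The hub satisfies Assumption 2, with \(\gamma=\bar\gamma=\sqrt{m(1-p)/(\theta p)}\). If \(\alpha>2/(1+\beta)\), there are \(z^0\) and \(\varepsilon>0\) such that, for all large \(k\), every run from \(ka+\sqrt k\,z^0\) satisfies*
\[
(-1)^t\,w\cdot u^t\ge\varepsilon\sqrt k,\qquad F^k(u^{*k})-F^k(u^t)\ge\varepsilon\sqrt k\qquad\text{for all }t.
\]
*For the plain exchange with \(\beta>1\), any \(z^0\) with \(w\cdot z^0>0\) will do.*

**Proof** Sell all local demand and \(2(1-\theta)a/m\) units of each connecting product. This allocation fills every leg and satisfies complementary slackness with the prices \(\lambda_i=r/2\). So it is optimal, and Assumption 2 holds.

The optimal prices are those with \(0\le\lambda_i\le f\) that sum to \(r\) on every connection. With \(\Delta=2f-r\), this gives
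\[
\Lambda=\{(r/2)\mathbf 1+\tau w:\ |\tau|\le\Delta/2\},\qquad
\psi(z)=(r/2)\mathbf 1\cdot z-(\Delta/2)|w\cdot z|.
\]
Connecting products have \(w\cdot A_j=0\), so \(\Sigma w=\theta a\,w\). Taking \(v=sw\) in (4) shows that \(\gamma=\bar\gamma\).

The standard deviation of \(w\cdot\xi\) is \(\sigma=\sqrt{m\theta a}\), and \(ms/\sigma=\gamma\). Put \(y=w\cdot z/\sigma\) and \(e(y)=\Delta(\Phi(y)-1/2)\). Then \(\nabla R^\infty(z)=(r/2)\mathbf 1-e(y)w\). By (3), the map \(S\) sends \(y\) to \(-h(y)\), where
\[
h(y)=\alpha g(y)-(1-\alpha)y,\qquad
g(y)=\frac\gamma2\Big[\Phi^{-1}\Big(\frac{r/2+e(y)}Q\Big)-\Phi^{-1}\Big(\frac{r/2-e(y)}Q\Big)\Big].
\]
All prices lie in \([r-f,f]\subset(0,Q)\), so \(T\) and \(g\) are bounded. The function \(g\) is odd, increasing and analytic, and \(g'(0)=\beta\).

We next find a compact interval \(J\subset(0,\infty)\) that \(h\) maps into its interior. Since \(h'(0)=\alpha(1+\beta)-1>1\), the analytic function \(h(y)-y\) is positive for small \(y>0\). It is negative for large \(y\). It thus has an isolated zero \(\bar y>0\) at which it changes from positive to negative. For \(y\) slightly below \(\bar y\), monotonicity of \(g\) gives
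\[
y<h(y)\le\bar y+(1-\alpha)(\bar y-y),
\]
and the reverse inequalities hold slightly above \(\bar y\). So \(|h(y)-\bar y|<|y-\bar y|\) for nearby \(y\ne\bar y\), and a small interval centered at \(\bar y\) serves as \(J\). If \(\alpha=1\), then \(h=g\) is increasing and bounded. In that case any interval with a small enough positive left end and a large enough right end serves.

Choose \(z^0\) with \(y^0\) in the interior of \(J\). Because \(T\) is bounded, \(S\) maps a large closed ball containing \(z^0\) into its interior. Both inclusions hold with a positive margin, which exceeds the error in Lemma 3(iii) for large \(k\). Since \(h\) is odd, induction shows that \(z^t\) stays in the ball and that \((-1)^ty^t\in J\) for all \(t\). As \(w\cdot u^t=\sigma\sqrt k\,y^t\), the first inequality follows.

The optimum \(z^*\) has \(y=-g(y)\), and hence \(y=0\). The run therefore stays in a fixed compact set that excludes \(z^*\). Lemma 4 gives the second inequality. ∎

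The second factor in (9) does not depend on \(m\). Thus, for any fixed fares in the stated range, adding spokes eventually destabilizes the plain exchange. That factor tends to one as \(f\) and \(r\) approach \(Q\). Together with Theorem 2 and (7), this gives the threshold.

**Corollary 1** *Fix an even \(m\) and \(p,\theta\in(0,1)\). Consider all \(m\)-leg instances that satisfy Assumption 2 with \(p_i=p\) and \(\theta_i\ge\theta\). Put \(\gamma_0=\sqrt{m(1-p)/(\theta p)}\).*

*(i) If \(m(1-p)<\theta p\), the plain exchange settles in the sense of Theorem 2 on every instance. If \(m(1-p)>\theta p\), it oscillates in the sense of Theorem 3 on some instance.*

*(ii) If \(\alpha\le1/(1+\gamma_0)\), the exchange settles on every instance. If \(\alpha>2/(1+\gamma_0)\), it oscillates on some instance.*

In this scaling, oscillation requires the DLP to have more than one optimal price vector, since otherwise \(T\) is constant. At the hub the multiplicity comes from the balance of inbound and outbound capacity, which leaves open how a connecting fare is divided between the two legs.

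### 5.3 Other Capacity Control Models

Solving the capacity control problem exactly does not remove the oscillation. With time-homogeneous Poisson arrivals, the optimal dynamic revenue for capacities \(u\) differs from \(R^k(u)\) by at most a constant independent of \(k\) and \(u\) (Bumpensanti and Wang (2020), Theorem 1). Suppose each bid price is the difference quotient of this optimal revenue over a block of \(\lceil k^{1/4}\rceil\) seats. By Lemma 3(i) and the smoothness of \(R^\infty\), these prices equal \(\nabla R^\infty(z)+O(k^{-1/4})\). Lemma 3(iii) then holds with error \(O(k^{-1/4})\). The proofs above give Theorem 3 unchanged, and they give (8) with \(k^{1/4}\) in place of \(1\).

The PNLP behaves differently. Its revenue is
\[
R(u)=\max\Big\{\sum_jr_jE[\min(x_j,D_j)]:\ Ax\le u,\ x\ge0\Big\}.
\]
On one-stop networks it has a stability condition that does not involve the number of legs.

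**Proposition 2** *Combine the PNLP with the normal response (3), with \(c>0\). Suppose that every product uses at most two legs. Suppose also that each leg \(i\) has a local product with fare \(f_i\le Q_i\) and normal demand of variance \(\sigma_i^2>0\), and that this product receives a positive allocation at every \(u\ge c\). Then*
\[
\|T(u)-T(v)\|_1\le\max_i(s_i/\sigma_i)\,\|u-v\|_1\qquad(u,v\ge c).
\]
*If \(s_i<\sigma_i\) for all \(i\), the plain exchange converges to the optimum from every start.*

**Proof** Give the designated local product on leg \(i\) the index \(i\). Its optimality condition is \(\lambda_i=f_iP(D_i>x_i)>0\). Hence \(Ax=u\) and \(x_i=\mu_i-\sigma_i\Phi^{-1}(\lambda_i/f_i)\). The function \(I\) is concave and vanishes at zero, so \(f_iI(\lambda_i/f_i)\le Q_iI(\lambda_i/Q_i)\). Comparing the derivatives of \(x_i\) and \(T_i^0\) with respect to \(\lambda_i\) gives
\[
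|T_i(u)-T_i(v)|\le(s_i/\sigma_i)\,|x_i(u)-x_i(v)|.
\]

Let \(\epsilon_i=\mathrm{sign}(\lambda_i(v)-\lambda_i(u))\). If \(\epsilon\cdot A_j>0\), then product \(j\), which has at most two legs, faces a strictly higher total bid price at \(v\). Hence \(x_j(v)\le x_j(u)\). The case \(\epsilon\cdot A_j<0\) is symmetric. Every term in the following sum over \(j\) is therefore nonnegative, and
\[
\|u-v\|_1\ge\epsilon\cdot(u-v)=\sum_j(\epsilon\cdot A_j)\big(x_j(u)-x_j(v)\big)\ge\sum_{i=1}^m|x_i(u)-x_i(v)|.
\]
The two displays give the Lipschitz bound, and the case \(u=v\) shows that \(T\) is single-valued. The last claim follows from the contraction mapping theorem. ∎

When \(\sigma_i^2=\theta a_i\) and \(p_i=p\), the condition is \(1-p<\theta p\). This is the condition of Corollary 1 without the factor \(m\).

### 5.4 Another Overbooking Model

Karaesmen and van Ryzin (2004) also model show-ups as Poisson with mean \(p_iu_i\). The marginal cost is then \(Q_iP(\mathrm{Poisson}(p_iu_i)\ge c_i)\). So (1) holds with \(K_i\) a sum of \(c_i\) exponential variables of rate \(p_i\), and \(s_i^2=a_i/p_i\). The proofs of Sections 5.1 and 5.2 apply with \(1-p_i\) replaced by \(1\). This approximation multiplies \(\beta\) by \((1-p)^{-1/2}\), which exceeds three when \(p=0.9\).

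## 6. A Coordination Algorithm Based on Averaging

Theorem 1(ii) gives a method that calls both models in their existing form.

**Step 0** Choose \(u\ge c\) and a tolerance \(\varepsilon\). Set \(\alpha=1/(1+\hat\gamma)\), where \(\hat\gamma\) is any upper bound on \(\gamma\).

**Step 1** Obtain bid prices \(\lambda\) from the capacity control model at \(u\).

**Step 2** Obtain proposed virtual capacities \(v\) from the overbooking model at \(\lambda\).

**Step 3** If \(\lambda\cdot(v-u)-C(v)+C(u)\le\varepsilon\), stop. Otherwise replace \(u\) by \((1-\alpha)u+\alpha v\) and return to Step 1.

In the normal model, if \(\Gamma(u^0)>\varepsilon\), the method returns an \(\varepsilon\)-optimal solution after at most \(\lceil(1+\hat\gamma)\log(\Gamma(u^0)/\varepsilon)\rceil\) updates. By Proposition 1, no fixed weight improves the order of the dependence on \(\gamma\). In the setting of Theorem 2 one can take \(\hat\gamma=\bar\gamma\), which needs only the show-up probabilities and the local traffic shares.

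## 7. Numerical Examples

The figures in this section are evaluations of the formulas above.

**Example 1.** We take the one-leg instance of Karaesmen and van Ryzin (2004, Section 3.3), with the data in their linear program. It has \(c=100\), \(p=0.9\) and \(q=120\). The fares are 100 and 50, with mean demands 60 and 50. They report that the DLP exchange alternates between 100 and 111.

Let the demands instead be independent and normal, with variances equal to their means and the low-fare demand truncated at zero. Then \(\gamma=3.51/\sqrt{60}=0.45\), so Theorem 1(i) applies. Up to a negligible truncation term,
\[
\lambda(u)=50\,\Phi\Big(\frac{60-u}{\sqrt{60}}\Big)+50\,\Phi\Big(\frac{110-u}{\sqrt{110}}\Big).
\]
The plain exchange produces \(100,\ 110.1,\ 108.5,\ 108.8,\ 108.8\).

**Example 2.** Consider the hub of Section 5.2 with \(f=200\), \(r=250\), \(q=800\) and \(\theta=0.4\). Table 1 gives the value of \(m\) above which \(\beta>1\). It also gives a weight that Theorem 2 guarantees for 100 legs.

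| \(p\) | Critical \(m\), binomial show-ups | Critical \(m\), Poisson show-ups | Safe weight at \(m=100\), binomial |
|---|---|---|---|
| 0.90 | 34.3 | 3.4 | 0.159 |
| 0.75 | 9.9 | 2.5 | 0.098 |
| 0.60 | 4.1 | 1.6 | 0.071 |

Table 1: Onset of oscillation in Example 2 at large volumes

Thus the instability does not depend on the extreme fares used in Corollary 1. With a 90% show-up probability, 18 inbound and 18 outbound flights are enough.

## 8. Conclusion

Recognizing that demand is random can stabilize the exchange of bid prices and virtual capacities, but the protection weakens as the network grows. For the fully loaded, high-volume networks of Section 5, the worst-case boundary is \(m(1-p)=\theta p\). Beyond it, averaging the virtual capacities with a weight of order \(1/\sqrt m\) coordinates the two models without changing either one.

Some questions remain. For \(\gamma\ge1\), we have not determined whether global convergence holds for all weights between \(1/(1+\gamma)\) and \(2/(1+\gamma)\). Underloaded legs and arbitrary starts are covered under normal noise, but not under Poisson demand. We have also taken the RLP expectation to be exact, and it would be useful to know how many demand samples each round needs.

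## Appendix

### Proof of Lemma 1

Fix \(i\) and \(u\). Let \(X=\partial_i\psi(u-\xi)/Q_i\), which lies in \([0,1]\), and let \(x=E[X]=\lambda_i(u)/Q_i\). Differentiating the normal density in a direction \(v\ne0\) gives
\[
v\cdot\nabla\lambda_i(u)/Q_i=-E[X\,v^T\Sigma^{-1}\xi]=(v^T\Sigma^{-1}v)^{1/2}E[XZ],
\]
where \(Z\) is standard normal. Choose \(b\) with \(P(Z>b)=x\). Since \((\mathbf 1_{Z>b}-X)(Z-b)\ge0\), we get
\[
E[XZ]\le E[Z\mathbf 1_{Z>b}]=\phi(b)=I(x).
\]
The same bound holds for \(-Z\). By (3) and (4),
\[
|v\cdot\nabla T_i^0(u)|\le s_i(v^T\Sigma^{-1}v)^{1/2}\le s_i\gamma\|v\|_s .
\]
So the Jacobian of \(T^0\), which is \(-W^{-1}H\), has norm at most \(\gamma\) for \(\|\cdot\|_s\). Truncation at \(c\) does not increase distances, and the first claim follows.

The matrix \(W^{-1/2}HW^{-1/2}\) is positive semidefinite and similar to \(W^{-1}H\). Its eigenvalues therefore lie in \([0,\gamma]\), which is the second claim. ∎

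### Proof of Lemma 2

Suppose first that \(H\) is positive definite everywhere. The gradient of a differentiable, strictly convex function on \(\mathbb R^m\) is a bijection onto the interior of the domain of its conjugate, which is a convex set (Rockafellar (1970), Theorem 26.5). Apply this to \(-R\). By the inverse function theorem, there is a smooth path \(u(\tau)\), \(0\le\tau\le1\), from \(u\) to \(v\) with \(\lambda(u(\tau))=\lambda(u)+\tau\delta\).

Along this path \(u'(\tau)=-H^{-1}\delta\), and the derivative of \(T^0(u(\tau))\) is \(W^{-1}\delta\). Lemma 1 gives \(W^{-1}\preceq\gamma H^{-1}\). Hence
\[
\delta\cdot\big(T^0(v)-T^0(u)\big)=\int_0^1\delta^TW^{-1}\delta\,d\tau\le\gamma\int_0^1\delta^TH^{-1}\delta\,d\tau=\gamma\,\delta\cdot(u-v).
\]
Each term \(\delta_i(T_i^0(v)-T_i^0(u))\) is nonnegative, and truncation at \(c_i\) can only reduce it. This proves the claim when \(H\) is definite.

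In general, replace \(\psi(y)\) by \((1-\varepsilon)\psi(y)+\varepsilon\sum_iQ_i\min(y_i,0)\). This preserves Assumption 1 and \(\gamma\), and it makes \(H\) positive definite everywhere. As \(\varepsilon\to0\), the prices and responses at \(u\) and \(v\) converge to the original ones. ∎

### Proof of Lemma 3

We use the Berry–Esseen theorem for convex sets (Bentkus (2003)). It applies to \(k^{-1/2}\) times a sum of \(k\) independent, identically distributed centered vectors with a nonsingular covariance and finite third moments. It states that the probability of every convex Borel set is within \(O(k^{-1/2})\) of its normal limit, uniformly over such sets.

(i) By duality, for \(u,d\ge0\), \(V(u,d)\) is the minimum of \(\lambda\cdot u+\pi\cdot d\) over the finitely many vertices of
\[
\{(\lambda,\pi)\ge0:\ A^T\lambda+\pi\ge r\}.
\]
In a neighborhood of \((a,\mu)\), only vertices that are optimal at \((a,\mu)\) can attain the minimum. The optimal face is bounded because \(a,\mu>0\), so \(\Lambda\) is the convex hull of the \(\lambda\)-parts of these vertices. By complementary slackness with \(x^*\), each of them has \(\pi_j=r_j-\lambda\cdot A_j\) for \(j\in P\), and \(\pi_j=0\) for \(j\notin P\).

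Put \(\eta=(D^k-k\mu)/\sqrt k\) and \(\xi^k=\sum_{j\in P}\eta_jA_j\). By Chebyshev's inequality, \((u/k,D^k/k)\) lies in the neighborhood above except with probability \(O(1/k)\). When it does, homogeneity of \(V\) gives, for all \(z'\) near \(z\),
\[
V(ka+\sqrt k\,z',D^k)=kV(a,\mu)+\sqrt k\sum_{j\in P}r_j\eta_j+\sqrt k\,\psi(z'-\xi^k).
\]

For each vertex \(\lambda\) of \(\Lambda\), let \(N_\lambda\) be the set of \(y\) for which \(\lambda\) is the unique minimizer in (6). These sets are open, convex and disjoint, and they cover \(\mathbb R^m\) up to a null set. The vector \(\xi^k\) is a normalized sum with covariance \(\Sigma\), so
\[
P(z-\xi^k\in N_\lambda)=P(z-\xi\in N_\lambda)+O(k^{-1/2}).
\]
In particular, \(z-\xi^k\) misses all of these sets with probability \(O(k^{-1/2})\).

The one-sided partial derivatives of \(V(\cdot,D^k)\) at \(u\) lie in \([0,\max_jr_j]\), and their expectations are those of \(R^k\). Both one-sided derivatives of \(R^k\) in coordinate \(i\) therefore equal
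\[
\sum_\lambda\lambda_iP(z-\xi\in N_\lambda)+O(k^{-1/2})=\partial_iR^\infty(z)+O(k^{-1/2}).
\]
The \(i\)-th component of any supergradient lies between them.

(ii) Let \(K_i^k\) be the variable in (1) for the \(k\)-th problem. The subdifferential of \(C_i^k\) at \(u_i\) is
\[
\big[\,Q_iP(K_i^k<u_i),\ Q_iP(K_i^k\le u_i)\,\big].
\]
Since \(K_i^k\) is a sum of \(k\) independent copies of \(K_i\), both endpoints equal \(Q_i\Phi(z_i/s_i)+O(k^{-1/2})\). This holds uniformly over all real \(z_i\).

(iii) By (i), the price \(\lambda_i\) passed to leg \(i\) lies in a fixed compact subinterval of \((0,Q_i)\). The function \(\lambda_iv_i-C_i^k(v_i)\) thus attains its maximum. It is strictly increasing below \(kc_i\), so the lower bound may be ignored. Any maximizer \(v_i=ka_i+\sqrt k\,\zeta_i\) has \(\lambda_i\in\partial C_i^k(v_i)\). By (i) and the uniform form of (ii),
\[
Q_i\Phi(\zeta_i/s_i)=\partial_iR^\infty(z)+O(k^{-1/2}).
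\]
As \(\Phi^{-1}\) is Lipschitz on compact subintervals of \((0,1)\), we get \(\zeta_i=T_i(z)+O(k^{-1/2})\). Rounding to whole seats adds a further \(O(k^{-1/2})\). ∎

### Proof of Lemma 4

By Lemma 3, every supergradient \(g\) of \(F^k\) at \(ka+\sqrt k\,z\) satisfies
\[
g=\nabla F^\infty(z)+O(k^{-1/2}), \tag{10}
\]
uniformly on compact sets. At \(z^*\) the gradient of \(F^\infty\) vanishes and its Hessian is negative definite. So \(\nabla F^\infty(z)\cdot(z-z^*)\le-b|z-z^*|^2\) near \(z^*\), for some \(b>0\).

It follows that \(g\cdot(z-z^*)<0\) on the sphere \(|z-z^*|=L/\sqrt k\), for a large enough constant \(L\) and all large \(k\). The enclosed ball is feasible for large \(k\), because \(a>c\). By concavity, every feasible point outside the ball has a lower value than the point where its ray from \(z^*\) crosses the sphere. Hence maximizers exist and all lie in the ball, which is the first claim.

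Integrating (10) along the segment from \(z\) to \((u^{*k}-ka)/\sqrt k\) gives the second claim.

Finally, if \(u=u^{*k}+O(1)\), then (10) shows that a supergradient \(g\) at \(u\) is \(O(k^{-1/2})\). Therefore \(F^k(u^{*k})-F^k(u)\le g\cdot(u^{*k}-u)=O(k^{-1/2})\). ∎

## References

Bach, F. (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25.

Bakry, D., M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* 123.

Bauschke, H.H., J. Bolte, M. Teboulle (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research* 42.

Beckmann, M.J. (1958). Decision and team problems in airline reservations. *Econometrica* 26.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference* 113.

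Bumpensanti, P., H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.

Cooper, W.L., T. Homem-de-Mello, A.J. Kleywegt (2006). Models of the spiral-down effect in revenue management. *Operations Research* 54.

Dai, J., A.J. Kleywegt, Y. Xiao (2019). Network revenue management with cancellations and no-shows. *Production and Operations Management* 28.

Duchi, J.C., P.L. Bartlett, M.J. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* 22.

Erdelyi, A., H. Topaloglu (2010). A dynamic programming decomposition method for making overbooking decisions over an airline network. *INFORMS Journal on Computing* 22.

Ezekiel, M. (1938). The cobweb theorem. *Quarterly Journal of Economics* 52.

Freund, D., J.K. Zhao (2022). Overbooking with bounded loss. arXiv:2204.11148.

Ghadimi, S. (2019). Conditional gradient type methods for composite nonlinear and stochastic optimization. *Mathematical Programming* 173.

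Karaesmen, I., G. van Ryzin (2004). Coordinating overbooking and capacity control decisions on a network. Working paper, University of Maryland and Columbia University.

Kunnumkal, S., K. Talluri, H. Topaloglu (2012). A randomized linear programming method for network revenue management with product-specific no-shows. *Transportation Science* 46.

Kunnumkal, S., H. Topaloglu (2011). A stochastic approximation algorithm to compute bid prices for joint capacity allocation and overbooking over an airline network. *Naval Research Logistics* 58.

Lu, H., R.M. Freund, Y. Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization* 28.

Peña, J.F. (2023). Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

Salman, H., G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, S. Bubeck (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems* 32.

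Talluri, K., G. van Ryzin (1999). A randomized linear programming method for computing network bid prices. *Transportation Science* 33.

Williamson, E.L. (1992). *Airline Network Seat Inventory Control: Methodologies and Revenue Impacts*. Ph.D. thesis, Massachusetts Institute of Technology.
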